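# Limits of Coexistence in Nearest-neighbor Chains with Smooth On-site Disorder: Sharp Exponents for Arbitrary Hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneous hopping allows localized and extended states to share an energy window in a disordered chain. We determine how far this effect can go for $N$ sites with arbitrary nearest-neighbor hopping and independent on-site energies of Fisher information at most one, such as standard Gaussians. The mean number of states per unit energy with inverse participation ratio at most $N^{-D}$ never exceeds $70N^{1-D/2}$. This is sharp up to constants, and the scaling reported for the $\beta$-ensemble saturates it. We also quantify the need for spatial separation. Suppose that, in a unit energy window, on average $R>1/N$ states cross an interval holding on average $K$ strongly localized states. Then $K\max(K,R)^2\le CN\log^2N$. An explicit chain with $N$-dependent hopping attains this bound up to the logarithm. In particular, of order $N^{1/3}$ ergodic states can cross as many localized ones, although the crossing states are then confined to a small set of energies.

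---

Mott argued that a localized state cannot survive among extended states of the same energy, since the two would hybridize [1]. The known exceptions remove the coupling. A trap can keep the two kinds of states apart [2], and a multichannel lattice can contain a channel that does not feel the disorder [3, 4]. Das, Ghosh and Khaymovich [5] found an exception in a single chain with independent matrix elements: the tridiagonal $\beta$-ensemble [6] at $\beta=N^{-\gamma}$, $0<\gamma<1$ (see also [7]). Their numerics and local mapping to the Anderson model give about $N^\gamma$ strongly localized states in a window of width $O(1)$. The same window contains about $N^{(1+\gamma)/2}$ extended states of fractal dimension $1-\gamma$. They list residual level repulsion, non-ergodicity and spatial separation as necessary conditions for such coexistence. The last two raise quantitative questions.

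First, the extended states of the $\beta$-ensemble become scarcer as their dimension grows. Could a better hopping profile avoid this loss? Wegner's estimate [8] holds for every profile, but it does not see the size of the states. One-dimensional localization theory does see it, and covers inhomogeneous disorder [9–12], regularly growing hopping [13] and homogeneous weak disorder [14, 15]. To our knowledge, its bounds on that size all require assumptions on the hopping.

Second, the localized states of the $\beta$-ensemble sit at one end of the chain. Can an extended state instead run through many localized ones? In mosaic lattices it can avoid the disorder by having nodes on the random sites [16]. Here every site is random.

In this Letter, we answer both questions with bounds that are uniform over all hopping amplitudes, and with examples that match their exponents. The proofs are given in the Appendices.

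We consider the matrices $H$ with nonzero elements

$$H_{n,n}=x_n,\qquad H_{n,n+1}=H_{n+1,n}=y_n>0 \tag{1}$$

on $N\ge2$ sites. The hoppings $y_n$ are arbitrary deterministic numbers and may depend on $N$. The $x_n$ are independent, with absolutely continuous densities $\varphi_n$ satisfying

$$\int \varphi_n'(x)^2/\varphi_n(x)\,dx\le1. \tag{2}$$

This includes Gaussians of unit variance and arbitrary means, but not box or discrete distributions. We write $E_j,\Psi_j$ for the eigenvalues and normalized eigenstates, $\mathrm I_j=\sum_n\Psi_j(n)^4$ for the inverse participation ratio (IPR), and $\|\Psi\|_A^2=\sum_{n\in A}\Psi(n)^2$ for the weight on a set $A$. Disorder averages are denoted by $\langle\cdot\rangle$, and $c,C$ are positive absolute constants.

The first result says that Wegner's estimate remains true when $|\Psi_j(n)|^2$ is replaced by $|\Psi_j(n)|$.

**Theorem 1.** *Under (1) and (2), for every energy interval $W$,*

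$$\Big\langle\sum_{E_j\in W}\sum_{n=1}^N|\Psi_j(n)|\Big\rangle\le70\,N|W|. \tag{3}$$

*Consequently, for every $L\ge1$,*

$$\big\langle\#\{j:E_j\in W,\ \mathrm I_j\le1/L\}\big\rangle\le 70\,N|W|/\sqrt L. \tag{4}$$

*Conversely, for standard Gaussian $x_n$ and any $1\le L\le N$, there are hoppings for which $[-\frac12,\frac12]$ contains on average at least $cN/\sqrt L$ states with $\mathrm I_j\le C/L$.*

By conditioning, (3) and (4) also hold for random hoppings independent of the $x_n$, and hence for the $\beta$-ensemble. With $L=N^{1-\gamma}$, the right side of (4) has the order $N^{(1+\gamma)/2}$ found in [5]. Thus no hopping profile can raise either the number exponent or the fractal dimension reported there without lowering the other. At $L\sim N$ there are at most $O(\sqrt N)$ states per unit energy that are ergodic, in the sense $\mathrm I_j=O(1/N)$. The same count is familiar from the random dimer model [17], whose disorder is correlated.

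For the second question, fix a window $W$ of length one and an interval of sites $\Lambda=[a,b]$. Call a site $k$ a *center* if $\Psi_j(k)^2\ge3/4$ for some $E_j\in W$. Every state in $W$ with $\mathrm I_j\ge3/4$ has a center, so this covers the strongly localized states of [5]. Say that $\Psi_j$ *crosses* $\Lambda$ if

$$E_j\in W\quad\text{and}\quad\|\Psi_j\|_{[1,a-1]}\,\|\Psi_j\|_{[b+1,N]}\ge1/N .$$

**Theorem 2.** *Assume (1) and (2). Let $K$ be the mean number of centers in $\Lambda$, and $R$ the mean number of states crossing $\Lambda$. If $R>1/N$, then*

$$K\max(K,R)^2\le CN\log^2N. \tag{5}$$

*Moreover, there is a deterministic set $S\subset W$ with $K|S|^2\le C\log N$ such that the mean number of crossing states with energy outside $S$ is at most $1/N$.*

**Theorem 3.** *Let the $x_n$ be standard Gaussians and $W=[-\frac12,\frac12]$. Let $K,R$ be positive integers with $K\max(K,R)^2\le cN$. There are hoppings and an interval $\Lambda$ such that, with probability at least $0.9$, both of the following hold:*

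1. *$\Lambda$ contains at least $K$ centers.*
2. *At least $R$ states with $E_j\in W$ have $\mathrm I_j\le C/N$ and have weight at least $c$ in $\Lambda$, to its left, and to its right.*

So, within a window as wide as the disorder, coexistence requires neither non-ergodicity nor spatial separation. The limit on the number of localized states that can be crossed is $N^{1/3}$, up to a logarithmic factor. The two kinds of levels exhibited in Theorem 3 do not interlace, because the ergodic ones form a narrow band inside $W$. Theorem 2 shows that such concentration is unavoidable. Once $K\gg\log N$, spatial separation holds at all but a vanishing fraction of the energies.

Both upper bounds have the same origin. Let $\rho_n(E)=\langle\sum_j\Psi_j(n)^2\delta(E-E_j)\rangle$ be the local density of states (DOS). Lemmas 2 and 3 below give, for $k<l$ and almost every $E$,

$$\Big\langle\sum_j|\Psi_j(k)\Psi_j(l)|\,\delta(E-E_j)\Big\rangle\le3\cdot2^{-\frac1{145}\sum_{k<n<l}\rho_n(E)^2}. \tag{6}$$

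For uniform hopping $y\gg1$ one has $\rho\sim1/y$, and (6) reproduces the localization length $y^2$ used in [5]. In general, (6) replaces their blocks of nearly constant hopping by blocks on which $\sum\rho_n^2$ is of order one. The transfer operator in the proof is that of Kunz and Souillard [9, 10], viewed as an average of unitary operators as in [11, 12]. The new step is to bound its norm by the DOS alone.

In summary, for nearest-neighbor chains satisfying (2), the trade-off between the number and the dimension of extended states reported for the $\beta$-ensemble is the best possible. Its spatial separation can be relaxed, and (5) gives the sharp exponents for doing so. We have not addressed the role of level repulsion, or whether the logarithm in (5) is needed. The analogous bounds for several coupled channels are a natural next question.

## Appendix A: Local density of states and transfer operator

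By (2) and Cauchy–Schwarz, $\int|\varphi_n'|\le1$, so $\varphi_n\le1/2$. The scores $\sigma_n=\varphi_n'(x_n)/\varphi_n(x_n)$ are independent, with $\langle\sigma_n\rangle=0$ and $\langle\sigma_n^2\rangle\le1$.

Fix $E$, put $y_0=1$, and define

$$g_n(u)=x_n-E-\frac{y_{n-1}^2}{u},\qquad d_n=g_n(d_{n-1}),\qquad r_{n-1}=-\frac{y_{n-1}^2}{x_n-E+r_n},$$

with $d_0=\infty$ and $r_N=0$. The Schur complement of $H-E$ at site $k$ is $d_k+r_k=x_k-\xi_k(E)$, where $\xi_k$ does not depend on $x_k$.

Let $\psi$ solve the eigenvalue equation at all sites except $k$, with $\psi(k)=1$. Then $d_n\psi(n)=-y_n\psi(n+1)$ for $n<k$, and $\xi_k'(E)=\|\psi\|^2$. The eigenvalues with $\Psi_j(k)\neq0$ are the solutions of $\xi_k(E)=x_k$.

For a bounded function $F\ge0$ of the eigenstate, let $\mathcal D[F](E)$ be the density of the measure $W\mapsto\langle\sum_{E_j\in W}F(\Psi_j)\rangle$. Changing variables from $x_k$ to $E$ gives the spectral averaging formula [8, 18], valid for any $F\ge0$:

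$$\mathcal D[\Psi(k)^2F]=\big\langle\varphi_k(\xi_k)\,F(\psi/\|\psi\|)\big\rangle. \tag{A1}$$

In particular $\rho_k=\langle\varphi_k(\xi_k)\rangle\le1/2$. We use this formula to define $\rho_k$ at every $E$. If $p_k$ is the continuous density of $d_k$, it reads

$$\rho_k=\langle p_k(-r_k)\rangle. \tag{A2}$$

**Lemma 1.** *Replace $d_{a-1}$ by a nonzero constant or random variable independent of $x_a,\dots,x_N$, and let $\tilde\rho_k$, $k\ge a$, be the resulting local DOS. Then $\sum_{k\ge a}(\tilde\rho_k-\rho_k)^2\le1$. The same holds on $k\le b$ if $r_b$ is replaced by a constant.*

*Proof.* Both situations describe the chain on $[a,N]$ with an independent boundary term added at site $a$. Let $\nu$ and $\tilde\nu$ count the eigenvalues below $E$ of these two matrices. They differ by rank at most one, so $|\nu-\tilde\nu|\le1$.

By the inertia formula for Schur complements, $\nu$ equals $\mathbf 1[x_k<\xi_k]$ plus a term independent of $x_k$. Integrating over $x_k$ gives $\langle\sigma_k\nu\rangle=\rho_k$, and likewise $\langle\sigma_k\tilde\nu\rangle=\tilde\rho_k$. Bessel's inequality for the orthogonal family $\sigma_k$, as in the Cramér–Rao bound, proves the claim. The other end is treated in the same way. ∎

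For an increasing Möbius map $g$, define a unitary operator on $L^2(\mathbb R)$ by $(U_gf)(g(u))=f(u)/\sqrt{g'(u)}$. If $u$ has density $f^2$, then $g(u)$ has density $(U_gf)^2$. Put

$$T_n=\langle U_{g_n}\rangle,\qquad\tau(a,b)=\|T_b\cdots T_a\| ,$$

with $\tau=1$ for an empty interval. Each $T_n$ is a positivity-preserving contraction. Hence $\tau$ is submultiplicative and does not increase when the interval grows.

**Lemma 2.** *For every $E$ and $a\le b$,*

$$\tau(a,b)^2\Big(\sum_{k=a}^b\rho_k^2\Big)^{1/2}\le3 .$$

*Proof.* Take $f\ge0$ with $\|f\|=1$, and set $f_{a-1}=f$ and $f_k=T_kf_{k-1}$. Let $P_k$ be the Markov operator that maps the density of $u$ to that of $g_k(u)$. Define

$$w_k=P_k(f_{k-1}^2),\qquad e_k=w_k-f_k^2,\qquad\varepsilon_k=\int e_k=\|f_{k-1}\|^2-\|f_k\|^2 .$$

We have $(U_{g_k}f_{k-1})(u)=h(u-x_k)$ for a deterministic $h$ with $\|h\|\le1$. Thus $f_k(u)$, $w_k(u)$ and $e_k(u)\ge0$ are the mean, second moment and variance of $h(u-x_k)$. Since $\langle\sigma_k\rangle=0$,

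$$w_k'(u)=\big\langle\sigma_k\,[h(u-x_k)+f_k(u)]\,[h(u-x_k)-f_k(u)]\big\rangle .$$

Cauchy–Schwarz in $(u,x_k)$ gives $\int|w_k'|\le2\sqrt{\varepsilon_k}$. Therefore

$$f_k^2\le w_k\le\sqrt{\varepsilon_k}. \tag{A3}$$

Now give $d_{a-1}$ the density $f^2$. By induction, $d_k$ has the density

$$w_k+\sum_{a\le j<k}P_k\cdots P_{j+1}e_j .$$

By (A2), the corresponding local DOS is

$$\tilde\rho_k=\langle w_k(-r_k)\rangle+\sum_{a\le j<k}\varepsilon_j\,\rho_k^{(j)},$$

where $\rho^{(j)}$ is the local DOS when $d_j$ is given the density $e_j/\varepsilon_j$.

Let $\varepsilon=\sum_k\varepsilon_k=1-\|f_b\|^2$, and take norms in $\ell^2[a,b]$. Applying Lemma 1 to $\tilde\rho$ and to each $\rho^{(j)}$, and using (A3), we get

$$\|\rho\|-1\le\|\tilde\rho\|\le\sqrt\varepsilon+\varepsilon(\|\rho\|+1).$$

Hence $\|f_b\|^2\|\rho\|\le3$. Take the supremum over $f$. ∎

Since $\rho_k^2\le1/4$, any interval splits into consecutive *full blocks*, with $144\le\sum\rho_k^2<145$, and a last block with a smaller sum. Each full block has $\tau\le1/2$. Therefore

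$$\tau(a,b)\le2\cdot2^{-\frac1{145}\sum_{k=a}^b\rho_k^2}. \tag{A4}$$

## Appendix B: Number of extended states

For a set of sites $A$, put $D_A=\sum_{k\in A}\rho_k+\sqrt{|A|}$.

**Lemma 3.** *If $a\le b$, $A\subset[1,a-1]$ and $B\subset[b+1,N]$, then for almost every $E$,*

$$\mathcal D\big[\|\Psi\|_A\|\Psi\|_B\big]\le\tau(a,b)\sqrt{D_AD_B}.$$

*Proof.* Assume $A$ and $B$ are nonempty. Almost surely no eigenstate vanishes at $b$, since otherwise the independent chains $[1,b-1]$ and $[b+1,N]$ would share an eigenvalue. So we may apply (A1) at $k=b$. Put

$$\alpha=d_{a-1},\qquad m_A=\frac{\|\psi\|_A^2}{\psi(a-1)^2},\qquad\omega=-r_b,\qquad m_B=\frac{\|\psi\|_B^2}{\psi(b)^2},$$

and $g=g_b\circ\cdots\circ g_a-x_b$. The three objects $(\alpha,m_A)$, $g$ and $(\omega,m_B)$ are independent. We have $\xi_b=\omega-g(\alpha)$ and, by the chain rule, $g'(\alpha)=\psi(a-1)^2/\psi(b)^2$. Thus

$$\mathcal D\big[\|\Psi\|_A\|\Psi\|_B\big]=\Big\langle\varphi_b(\omega-g(\alpha))\sqrt{g'(\alpha)\,m_Am_B}\Big\rangle. \tag{B1}$$

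For $k\in A$, the variable $\alpha$ is a Möbius function of $x_k$ with derivative $\psi(k)^2/\psi(a-1)^2$. It equals $u$ exactly when the chain $[1,a-1]$ with $r_{a-1}=-u$ has the eigenvalue $E$. Change variables from $x_k$ to $u$ and sum over $k\in A$. This shows that the measure $\langle m_A;\alpha\in du\rangle$ has density $\mu_A(u)=\sum_{k\in A}\tilde\rho_k$, where $\tilde\rho$ is the local DOS with $r_{a-1}=-u$. Lemma 1 gives $\mu_A\le D_A$. In the same way, by prescribing $d_b=v$, the density $\mu_B(v)$ of $\langle m_B;\omega\in dv\rangle$ is at most $D_B$.

Let $p,q$ be the densities of $\alpha,\omega$, and set $f_A=\sqrt{p\mu_A}$ and $f_B=\sqrt{q\mu_B}$. By conditional Jensen, (B1) is at most

$$\Big\langle\iint\varphi_b(v-g(u))\sqrt{g'(u)}\,f_A(u)f_B(v)\,du\,dv\Big\rangle=(f_B,T_b\cdots T_af_A).$$

Finally, $\|f_A\|^2\le D_A$ and $\|f_B\|^2\le D_B$. ∎

For a single site $D_A\le3/2$, so Lemma 3 and (A4) give (6). For adjacent sites, (6) follows from $\rho_k\le1/2$.

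*Proof of (3) and (4).* At the energy $E$, split $[1,N]$ into blocks $B_i$ as in Appendix A. There are only finitely many possible partitions, so their dependence on $E$ does not affect statements that hold almost everywhere. Cauchy–Schwarz gives $D_{B_i}\le14|B_i|^{1/2}$, and therefore

$$\mathcal D\big[\|\Psi\|_{B_i}\|\Psi\|_{B_l}\big]\le14\,|B_i|^{1/4}|B_l|^{1/4}\,2^{-(|i-l|-1)_+}.$$

Here we use Lemma 3 for $|i-l|\ge2$ and Cauchy–Schwarz otherwise. Since $\sum_l\|\Psi\|_{B_l}\ge1$,

$$\|\Psi\|_1\le\sum_i|B_i|^{1/2}\|\Psi\|_{B_i}\le\sum_{i,l}|B_i|^{1/2}\|\Psi\|_{B_i}\|\Psi\|_{B_l}.$$

Now use $|B_i|^{3/4}|B_l|^{1/4}\le\frac34|B_i|+\frac14|B_l|$ and $\sum_{n\in\mathbb Z}2^{-(|n|-1)_+}=5$. We obtain $\mathcal D[\|\Psi\|_1]\le70N$, which is (3). Hölder's inequality gives $1\le\|\Psi_j\|_1^2\,\mathrm I_j$, and (4) follows. ∎

The converse part of Theorem 1 is proved at the end of Appendix D.

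## Appendix C: Crossing of localized states

Let $\chi_k$ be the solution of the eigenvalue recursion at energy $E$ with $\chi_k(k)=0$ and $\chi_k(k+1)=1/y_k$. For $l>k$, the value $\chi_k(l)$ depends only on the $x_n$ with $k<n<l$. We show that these values are small where $\tau$ is close to one, whereas centers force them to be large.

**Lemma 4.** *Suppose $\tau(a,b)^2>1-\varepsilon$ with $\varepsilon\le1/400$. There are deterministic $s_k>0$ with $\sum_{k=a}^bs_k^2\le\varepsilon$ and the following property. Call a pair $a\le k<l\le b$ bad if $\chi_k(l)^2>64s_ks_l$. Let $Z$ be the largest number of bad pairs with $k_1<l_1\le k_2<l_2\le\cdots$. Then $\langle Z\rangle\le1$.*

*Proof.* In the proof of Lemma 2, choose $f$ with $\|f_b\|^2>1-\varepsilon$ and put $s_k=\sqrt{\varepsilon_k}$. By (A3), $f_k^2\le s_k$. Let

$$F_k=U_{g_k}\cdots U_{g_a}f,\qquad h_k=T_{k+1}^*\cdots T_b^*f_b .$$

Then $1-(h_k,F_k)$ is a nonnegative martingale with mean less than $\varepsilon$. By the maximal inequality, with probability at least $1/2$ it stays below $2\varepsilon$. On that event $\|F_k-h_k\|^2\le4\varepsilon$ for all $k$. Also $(h_k,f_k)=\|f_b\|^2$ gives $\|h_k-f_k\|^2\le2\varepsilon$. Hence, on that event,

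$$\|F_k-f_k\|\le4\sqrt\varepsilon\le1/5\qquad(a\le k\le b). \tag{C1}$$

We claim that (C1) excludes bad pairs. Fix such a realization and $k<l$ with $\chi_k(l)\ne0$, and let $g=g_l\circ\cdots\circ g_{k+1}$. Then $g'(u)=\psi(l)^{-2}$, where $\psi$ solves the recursion with $\psi(k)=1$ and $\psi(k+1)=-u/y_k$. Since $\psi(l)$ is affine in $u$ with slope $-\chi_k(l)$, there are numbers $u_0,v_0$ with

$$|u-u_0|\,|g(u)-v_0|=\chi_k(l)^{-2}.$$

Let $u$ have density $F_k^2$, so that $g(u)$ has density $F_l^2$. By (C1) and $f_k^2\le s_k$, the event $|u-u_0|\le1/(8s_k)$ has probability at most $(\frac12+\frac15)^2<\frac12$. The same holds for $|g(u)-v_0|\le1/(8s_l)$. Some $u$ avoids both events, which proves the claim.

Thus a bad pair exists with probability at most $1/2$. Select bad pairs greedily, each time with the smallest possible right end. The event that the latest right end is $l$ depends on the $x_n$ with $n<l$, while all later pairs depend on those with $n>l$. So $\Pr(Z\ge q)\le2^{-q}$, and $\langle Z\rangle\le1$. ∎

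The next lemma is deterministic. Part (a) uses a weak-type estimate of the Boole–Loomis kind [19].

**Lemma 5.** *(a) If $k<l$ are centers, then $|\{E\in W:|\chi_k(l)|\le\eta\}|\le C_1\eta$ for all $\eta>0$, with an absolute constant $C_1\ge1$.*

*(b) If $k_1<k_2<k_3$ are centers and $E\in W$, then $\sum_{k_1<n<k}\chi_n(k)^2\ge1/8$ for $k=k_2$ or $k=k_3$.*

*Proof.* (a) Let $\Gamma(z)$ be the $2\times2$ block of $(H-z)^{-1}$ on $\{k,l\}$. Let $z_0=E_0+i$, where $E_0$ is the midpoint of $W$. The values of the two localized states at $k$ and $l$ form a matrix whose least singular value is at least $(\sqrt3-1)/2$. Hence

$$\operatorname{Im}\Gamma(z_0)\ge\tfrac45\cdot\tfrac14(\sqrt3-1)^2>\tfrac1{10},\qquad\text{so}\qquad\|\Gamma(z_0)^{-1}\|\le10 .$$

For all but finitely many real $E$, the off-diagonal entry of $\Gamma(E)^{-1}$ is $1/\chi_k(l)$. To see this, take the vector that vanishes up to $k$, equals $\chi_k$ on $[k,l]$, and solves the eigenvalue equation beyond $l$. Its image under $H-E$ is supported on $\{k,l\}$ and equals $1$ at $k$.

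Consequently, $|\chi_k(l)|\le\eta$ implies $|F(E)|\ge1/\eta$ for one of the two functions $F=-(e,\Gamma^{-1}e)$, $e=(1,\pm1)/\sqrt2$. Each $F$ is a real rational function that maps the upper half-plane into itself. So the harmonic measure of $\{E:|F(E)|\ge1/\eta\}$ seen from $z_0$ equals that of $\{|t|\ge1/\eta\}$ seen from $F(z_0)$. The latter is at most $C\eta$, because $|F(z_0)|\le10$. The Poisson kernel at $z_0$ is at least $4/(5\pi)$ on $W$, which proves (a).

(b) The span of the three localized states contains a unit vector $\phi$ with $\phi(k_1)=\phi(k_1+1)=0$. Any orthonormal basis of this span has total weight at least $9/4$ on the three centers. Completing $\phi$ to such a basis gives $\phi(k_2)^2+\phi(k_3)^2\ge1/4$. Also $h=(H-E)\phi$ has $\|h\|\le1$. Variation of constants gives

$$\phi(k)=\sum_{k_1<n<k}\chi_n(k)h(n),$$

and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 2.* Put

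$$S=\{E\in W:\tau(a,b)>N^{-4}\}.$$

This set is measurable, since $\tau$ is lower semicontinuous in $E$. We always have $D_A\le3N/2$. By Lemma 3, the density of crossing states outside $S$ is at most $\frac32N^{-2}\le1/N$. In particular, $S\neq\emptyset$ if $R>1/N$.

For $E\in S$ and $\varepsilon\le1/400$, partition $\Lambda$ as follows. Starting from the left, take the longest, possibly empty, *run* of sites with $\tau^2>1-\varepsilon$. Skip one site and repeat. If $n_0$ sites are skipped, submultiplicativity gives $(1-\varepsilon)^{n_0}>N^{-8}$. So

$$n_0\le8\varepsilon^{-1}\log N,$$

and there are at most $n_0+1$ runs. This partition is deterministic.

*Number of centers.* Suppose $E\in S$, and take $\varepsilon=10^{-3}(N^{-1}\log N)^{1/3}$. Cut the runs into at most $n_0+1+CN\varepsilon^2$ pieces, each with at most $(600\varepsilon)^{-2}$ sites. Apply Lemma 4 to each piece. For every $k$ in a piece,

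$$64s_k\sum_ns_n\le\frac{64\,\varepsilon}{600\,\varepsilon}<\frac18 .$$

By Lemma 5(b), any three centers in the piece therefore enclose a bad pair. So the piece has at most $3Z+2$ centers, and at most $5$ on average. Adding the skipped sites gives

$$K\le C(\varepsilon^{-1}\log N+N\varepsilon^2)\le CN^{1/3}\log^{2/3}N\qquad\text{if }S\ne\emptyset. \tag{C2}$$

*Measure of $S$.* Now take $\varepsilon=1/400$ and apply Lemma 4 to each run. For $E\in S$ and $0<\eta\le1$, let $X(E)$ count the pairs of consecutive centers $k<l$ in $\Lambda$ with $|\chi_k(l)|>\eta$. These pairs are of three kinds:

- Pairs not contained in one run. There are at most $2n_0$.
- Bad pairs within a run. Their mean number is at most $n_0+1$.
- Other pairs within a run. They satisfy $\eta^2<32(s_k^2+s_l^2)$, so there are at most $64\varepsilon(n_0+1)/\eta^2$.

Thus $\langle X(E)\rangle\le C\eta^{-2}\log N$ on $S$.

If $|S|>0$, choose $\eta=|S|/(2C_1)$. By Lemma 5(a), each pair of consecutive centers is counted in $X(E)$ on at least half of $S$. Integrating over $S$ and averaging,

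$$\tfrac12(K-1)|S|\le C|S|\,\eta^{-2}\log N .$$

Since $|S|\le1$, this yields

$$K|S|^2\le C\log N. \tag{C3}$$

*Number of crossing states.* Let $E\in S$. Let $b'$ be the first index with $\tau(b+1,b')\le N^{-4}$, or $N$ if there is none. Define $a'$ on the left in the same way. The interval $[a',b']$ consists of three intervals with $\tau>N^{-4}$ and at most two more sites. By (A4), the sum of $\rho_k^2$ over it is at most $C\log N$. The sum of $\rho_k$ is therefore at most $C\sqrt{N\log N}$.

Every crossing state satisfies

$$1\le\|\Psi\|_{[a',b']}^2+N\|\Psi\|_{[1,a-1]}\|\Psi\|_{[b'+1,N]}+N\|\Psi\|_{[1,a'-1]}\|\Psi\|_{[b+1,N]} .$$

By Lemma 3, each of the last two terms has density at most $\frac32N^{-2}$. Hence

$$R\le C|S|\sqrt{N\log N}+1/N .$$

Together with (C3) and $K\le N$, this gives $KR^2\le CN\log^2N$. If $R>1/N$, then (C2) gives the same bound for $K^3$. ∎

## Appendix D: Construction of extremal chains

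**Effective chain.** Fix $\lambda=10^{-3}$. We will choose an absolute constant $\kappa$ small and an absolute integer $C_0$ large. Put

$$K'=C_0K,\qquad Q=6(K'+R),\qquad m=\lfloor N/(4Q)\rfloor,\qquad\Delta^2=\frac{Q}{\kappa m}.$$

If the constant $c$ in Theorem 3 is small enough, then $N$ is large, $Qm\ge N/8$, and

$$K'\Delta^2\le\frac{8K'Q^2}{\kappa N}\le\kappa\lambda^4. \tag{D1}$$

The chain has $Q$ cells. Cell $i$ consists of a path $A_i^-$ of $2m-1$ sites, a single site $B_i$, and another path $A_i^+$ of $2m-1$ sites. Let $\Lambda$ be the middle third of the cells, and mark $K'$ cells in it. Put $\lambda_i=\lambda$ for marked cells and $\lambda_i=N$ otherwise. The hoppings are:

- $t$ inside each path;
- $\lambda_i\sqrt m$ on the two bonds at $B_i$;
- $m\Delta$ between consecutive cells;
- $1/t$ on the bonds that append the leftover sites at the right end.

A path of $2m-1$ sites has exactly one zero mode, with modulus $m^{-1/2}$ on its odd sites and zero on its even sites. As $t\to\infty$, the resolvent of $H$ converges to that of its compression to these modes and the single sites. The leftover sites decouple.

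What remains is a chain of $3Q$ sites $A_i^-,B_i,A_i^+$. Their energies are independent, with $u_i^\pm\sim\mathcal N(0,1/m)$ on $A_i^\pm$ and $v_i\sim\mathcal N(0,1)$ on $B_i$. After changes of sign, the amplitudes $a_i^-,b_i,a_i^+$ obey

$$\begin{aligned}(E-u_i^-)a_i^-&=\Delta a_{i-1}^++\lambda_ib_i,\\(E-v_i)b_i&=\lambda_i(a_i^--a_i^+),\\(E-u_i^+)a_i^+&=-\lambda_ib_i+\Delta a_{i+1}^- ,\end{aligned} \tag{D2}$$

with $a_0^+=a_{Q+1}^-=0$.

The limiting spectrum is almost surely simple, so the eigenvalues and eigenvectors converge. By Fatou's lemma, it suffices to prove Theorem 3 for (D2), with strict inequalities and probability $0.95$. A large finite $t$ then works.

Let $\Omega$ be the event that $|u_i^\pm|\le\Delta$ in all cells and $|v_i|\le N/2$ in all unmarked cells. Let $\Omega'$ be the event that $\Delta|v_i|\le\lambda^2$ in all marked cells. By Chebyshev's inequality and (D1), $\Pr(\Omega\cap\Omega')\ge1-3\kappa-4/N$.

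**Ergodic states.** We use a martingale estimate standard for weak disorder (compare [14]). By (D2), the map $(a_i^-,a_{i-1}^+)\mapsto(a_{i+1}^-,a_i^+)$ is

$$Y_i=\begin{pmatrix}\frac{E-u_i^+}\Delta&-1\\1&0\end{pmatrix}\begin{pmatrix}1&\frac{\Delta(E-v_i)}{\lambda_i^2}\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\frac{E-u_i^-}\Delta&1\end{pmatrix}.$$

Put $\Pi_i=Y_i\cdots Y_1$. The eigenvalues are the zeros of $(\Pi_Q)_{11}$.

For $E=\Delta\cos\theta$ with $\theta\in[\pi/3,2\pi/3]$, compare $Y_i$ with

$$Y=\begin{pmatrix}2\cos\theta&-1\\1&0\end{pmatrix}.$$

The powers of $Y$ are uniformly bounded, and $(Y^Q)_{11}=\sin((Q+1)\theta)/\sin\theta$. The three factors of $Y_i$ are independent. The variables $u_i^\pm/\Delta$ have variance $\kappa/Q$, and (D1) gives $\sum_i\Delta^2(\lambda_i^{-2}+\lambda_i^{-4})\le3\kappa$. Hence

$$\sum_i\|\langle Y_i\rangle-Y\|\le C\kappa,\qquad\sum_i\big\langle\|Y_i-\langle Y_i\rangle\|^2\big\rangle\le C\kappa .$$

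The first bound gives $\|\langle\Pi_i\rangle-Y^i\|\le C\kappa$ by Gronwall's inequality. The matrices $M_i=\langle\Pi_i\rangle^{-1}\Pi_i$ form a martingale with increments

$$\langle\Pi_i\rangle^{-1}(Y_i-\langle Y_i\rangle)\langle\Pi_{i-1}\rangle M_{i-1}.$$

The second bound therefore gives $\langle\|M_Q-1\|^2\rangle\le C\kappa$. By Doob's inequality, for each $\theta$,

$$\max_i\|\Pi_i-Y^i\|\le1/2\quad\text{with probability at least }1-C\kappa. \tag{D3}$$

Consider the angles $\theta_r=(r+\frac12)\pi/(Q+1)$ in $[\pi/3,2\pi/3]$. They form at least $Q/4$ consecutive pairs. By Markov's inequality, with probability at least $1-C\kappa$, (D3) holds at both ends of at least $Q/6\ge R$ pairs. Where (D3) holds, $(\Pi_Q)_{11}$ has sign $(-1)^r$. So each of these pairs encloses an eigenvalue $E$.

On $\Omega\cap\Omega'$ we have $\|\partial_EY_i\|\le C/\Delta$ for $|E|\le\Delta$. Moving from $\Delta\cos\theta_r$ to the enclosed eigenvalue thus changes each $Y_i$ by $O(1/Q)$. By Gronwall's inequality, all $\Pi_i$ remain bounded at the eigenvalue. Their inverses are bounded too, since $\det\Pi_i=1$. The eigenvector with $a_1^-=1$ therefore satisfies

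$$c\le(a_i^-)^2+(a_{i-1}^+)^2\le C,\qquad|b_i|\le C\Delta/\lambda_i .$$

Its squared norm is of order $Q$, and each third of the cells carries a fixed fraction of it. In the original chain, each $a_i^\pm$ is spread evenly over $m$ sites. The IPR is thus at most

$$\frac C{Q^2}\Big(\frac Qm+\sum_i\frac{\Delta^4}{\lambda_i^4}\Big)\le\frac C{Q^2}\Big(\frac Qm+3\kappa\Delta^2\Big)\le\frac{C}{N}.$$

This proves the second assertion of Theorem 3.

**Localized states.** Fix a marked cell $i$. Condition on all variables except $v_i$, and assume $\Omega$, which does not involve $v_i$. Let $H_+$ be the part of the effective chain to the right of cell $i$. Let $G(E)$ be the diagonal entry of $(H_+-E)^{-1}$ at its first site.

We first count the eigenvalues of $H_+$ in $(1/8,15/8)$. Delete its marked sites $B_l$. If we also drop the $u_l^\pm$ and the hopping $\Delta$, the spectrum lies in $\{0\}\cup\{|E|\ge2\}$. The dropped terms have norm at most $2\Delta\le1/8$. By interlacing, $H_+$ has at most $K'$ eigenvalues in $(1/8,15/8)$.

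Let $J=(1/4,1/2)$ and $\eta=\Delta/\sqrt{K'}$. The points of $J$ within $\eta$ of the spectrum of $H_+$ have measure at most $2\eta K'$. On the rest of $J$, the spectral representation gives $\int G'\,dE\le2/\eta$. Consequently,

$$|\{E\in J:\Delta^2G'(E)>1\}|\le2\eta K'+2\Delta^2/\eta=4\Delta\sqrt{K'}\le4\lambda^2 .$$

The same holds on the left of cell $i$. Let $J'$ be the subset of $J$ on which $\Delta^2G'\le1$ on both sides. Then $|J'|\ge\frac14-8\lambda^2$.

For $E\in J'$, solve (D2) at all sites except $B_i$, with $b_i=1$. Since $G^2\le G'$, we have $|\Delta^2G|\le\Delta$, and

$$|a_i^+|=\frac\lambda{|E-u_i^++\Delta^2G|}\le8\lambda .$$

The total weight to the right of $B_i$ is $(a_i^+)^2(1+\Delta^2G')\le128\lambda^2$, and likewise on the left. After normalization, this vector has weight greater than $3/4$ at $B_i$. It is an eigenvector when $v_i$ equals

$$\xi(E)=E-\lambda(a_i^--a_i^+),\qquad\text{where }|\xi(E)-E|\le16\lambda^2 .$$

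The map $\xi$ is injective on $J'$, because two eigenstates cannot both have weight above $3/4$ at one site. It also satisfies $\xi'\ge1$, as in Appendix A. So $\xi(J')$ covers $J$ up to a set of measure $40\lambda^2$. The conditional probability that $v_i\in J$ but $v_i\notin\xi(J')$ is therefore at most $40\lambda^2$.

By Markov's inequality, the probability that $\Omega$ holds and more than $0.01K'$ marked cells fail in this way is at most $0.004$. Also $\Pr(v_i\in J)>0.09$. For large $C_0$, at least $0.08K'$ marked cells therefore have $v_i\in J$, with probability at least $0.99$. This leaves at least $0.07K'\ge K$ centers in $\Lambda$.

For small $\kappa$, the failure probabilities in both parts sum to less than $0.05$. This proves Theorem 3. ∎

**Sharpness of Theorem 1.** For $L$ above a large constant, apply Theorem 3 to $\lfloor L\rfloor$ sites, with $K=1$ and $R$ of order $\sqrt L$. Place $\lfloor N/L\rfloor$ such chains in a row, and join them and the leftover sites by bonds tending to zero. The decoupled spectrum is almost surely simple. By Fatou's lemma, sufficiently weak bonds leave on average at least $cN/\sqrt L$ states in $[-\frac12,\frac12]$ with $\mathrm I_j\le C/L$. For bounded $L$, take all hoppings small and enlarge $C$. ∎
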